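# Expressivity-Efficiency Tradeoffs by Guessing the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** On some tasks, state-space models (SSMs) need a large state and Transformers need a long window, while a hybrid of the two needs neither. Cooper, Diakonikolas, Ma and Sala established such a separation. Their central theorem is a memory lower bound for multi-layer SSMs on function-composition tasks, proved with mutual information and Fano's inequality. We prove it in a few lines without information theory: guess the state, add noise to its answers, and apply the AM–GM inequality once. The resulting bound implies both their stated theorem and the stronger inequality inside their proof. We also give short proofs of the rest of the separation, for selective copying and associative recall.

## 1 Introduction

An SSM compresses its whole input into a bounded state. A sliding-window Transformer keeps recent tokens exactly and cannot see older ones. Hybrid models combine these two kinds of memory, and Cooper, Diakonikolas, Ma and Sala [1] showed that the combination can be much more efficient than either alone.

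The main step in [1] is its Theorem 3.3. Suppose a context $u$ is determined by the answers to $q$ possible queries. The theorem bounds the memory of an SSM that reads $u$ and then answers a random query. Without errors this is the pigeonhole principle. The difficulty is that the model need only be right on average, so many contexts may share a state.

There are two standard ways to handle the errors. The first, taken in [1], combines mutual information, subadditivity of entropy, Fano's inequality and concavity of the binary entropy. The second discards contexts with many errors by Markov's inequality and estimates the volume of a Hamming ball [3], losing in the constants.

We replace these steps by ***one random guess and one application of AM–GM***. Pick a state at random, list its answers to all queries, and corrupt each answer independently. If the model is small and accurate, this guess has a good chance of being the correct list for a typical context. But these chances sum to at most one. The complete proof, in Appendix B.1, uses no lemma. The inequality itself has a classical form, and our contribution is the direct argument. Appendix A credits its ingredients.

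**Roadmap of the paper.** Section 2 fixes the models. Section 3 states the general lower bounds, and Section 4 derives the separations. Each theorem has the same number as its counterpart in [1]. Related work and all proofs are in the supplementary material.

## 2 Preliminaries and Notations

A model reads $x_1,\dots,x_L$ from a finite vocabulary $\mathcal V$, and its answer is its output at the last position. Logarithms are binary, and $h(\varepsilon)$ abbreviates $-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$. Models are deterministic. The lower bounds extend to randomized models by fixing the best coins.

**Transformer Layer.** At position $t$, a head with window $W$ averages the values $\mathbf W_vx_j$ over the positions $t-W<j\le t$. The weights are proportional to the exponentials of the scores $\langle\mathbf W_qx_t,\mathbf W_kx_j\rangle$. A layer combines its heads linearly and applies a position-wise MLP.

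**State-Space Model Layer.** A layer has a finite state set and a fixed initial state. It computes its next state from its current state and input, and its output from the new state. The *memory* of a stack of layers with state sets $\mathcal S_1,\dots,\mathcal S_k$ is
$$B=\sum_{i=1}^k\log|\mathcal S_i|.$$

**Mamba Layer.** The constructions use the SSM layer of [1], in which a scalar gate $\Delta$ depends on the current token:
$$H_0=0,\qquad H_t=(I-\Delta(x_t)\mathbf W_A)H_{t-1}+\Delta(x_t)\mathbf W_Bx_t,\qquad y_t=\mathbf W_CH_t .$$
Its states are the reachable values of $H_t$.

**Embeddings.** Let $b=\lceil\log|\mathcal V|\rceil$. Each token $x$ has a distinct $b$-bit name $\mathrm{bin}(x)$, and $\psi(x)\in\{\pm1\}^b$ is this name with $0$ replaced by $-1$. As in the constructions of [1], embeddings include positional information, and a layer writes into reserved coordinates while the others are carried along. Our MLPs are identities, and we decode the answer from the signs of the last $b$ coordinates.

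## 3 Function Compositions and Limitations of Pure Models

**Definition 3.1 (Function Composition).** Let $U\subseteq\mathcal V^m$ be a set of contexts and $Q\subseteq\mathcal V^n$ a set of $q$ queries, both nonempty. Let $\mathcal Y$ be a set of $K\ge2$ answers. The task given by $F:U\times Q\to\mathcal Y$ is to output $F(u,v)$, where $u$ and $v$ are determined by the input.

### 3.1 Limitations of SSMs

As in [1], the input for the general bound is $u$ followed by $v$, and the queries must distinguish the contexts.

**Assumption 3.2.** The map $G(u)=(F(u,v))_{v\in Q}$ from $U$ to $\mathcal Y^q$ is injective.

**Theorem 3.3 (Main theorem).** *Let $F$ satisfy Assumption 3.2, and let $0<\varepsilon\le1-1/K$. Every $k$-layer SSM with error at most $\varepsilon$ under the uniform distribution on $U\times Q$ has memory*
$$B\ \ge\ \log|U|-q\bigl(h(\varepsilon)+\varepsilon\log(K-1)\bigr).\tag{1}$$

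**Remark 3.4 (Comparison with [1]).** Take $U=\mathcal V^m$. The bound appears in [1] in three forms.

1. The stated form is $B\ge\Omega(m\log|\mathcal V|-q\log K)$ at success probability $1/2$. It follows from (1) with $\varepsilon=1/2$, because $2\sqrt{K-1}\le K$. However, injectivity forces $|\mathcal V|^m\le K^q$, so this form is never positive.

2. The substantive form, in Appendix C.2 of [1], is $B\ge m\log|\mathcal V|-q\bigl(h(1/8)+\frac18\log K\bigr)$ at error below $1/8$. Taking $\varepsilon=1/8$ in (1) gives this with $K-1$ in place of $K$.

3. That appendix concludes that $B=\Omega(m\log|\mathcal V|)$ for the smallest possible $q$ and $K$. If $q\log K\le C\log|U|$, then (1) gives
$$B\ge\bigl(1-C(h(\varepsilon)+\varepsilon)\bigr)\log|U|.\tag{2}$$
For $C=1$ and $\varepsilon=1/8$, this is at least $0.33\,m\log|\mathcal V|$. Appendix D treats every constant $C$ and shows that injectivity alone does not suffice.

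The proof of Theorem 3.3 is in Appendix B.1. Both applications use the following case, checked in Appendix B.2.

**Corollary 3.5.** *If $G$ is a bijection onto $\mathcal Y^q$, then error at most $1/5$ requires $B\ge\frac14q\log K$.*

### 3.2 Limitations of Transformers

A Transformer fails when the target depends on a token beyond the reach of its windows. The argument of [1] is already elementary, and we include it in Appendix B.3.

**Assumption 3.6.** Two inputs of length $L$ agree in their last $R$ tokens and have different targets.

**Theorem 3.7.** *Under the uniform distribution on these two inputs, a Transformer with windows $W_1,\dots,W_k$ and success probability above $1/2$ has $\sum_iW_i>R$.*

## 4 Hybrid Models for Function Composition

We now turn to the two tasks of [1] and follow that paper's design for the hybrids: a Mamba layer remembers the query, and attention retrieves the answer. Inputs that have no target never count as errors. The proofs are in Appendix C.

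**Selective Copying.** In the first task, the query is a distance.

**Definition 4.1.** The vocabulary consists of $M$ words and the numbers $\#1,\dots,\#N$, with $N\le L$. If the last number in the input is $\#\ell$, the target is $x_{L+1-\ell}$.

**Theorem 4.2.** *Let $M,N\ge2$ and $L\ge3$. There is a distribution on which $90\%$ success requires $B\ge\frac14(N-1)\log M$ for a pure SSM and $\sum_iW_i\ge L$ for a pure Transformer.*

The statement in [1] reads $N\log M$, while its proof gives $\Omega(N\log M)$. Appendix D shows that the constant cannot be $1$.

**Theorem 4.3.** *A Mamba layer with at most $N+1$ states, followed by an attention layer with window $N$, solves selective copying on every input. The embedding dimension is $4b$.*

**Associative Recall with Decoding.** In the second task, the query is a word spelled in bits.

**Definition 4.4.** The vocabulary consists of $M$ words and the bits $0,1$. The bits in the input, read in order, form $\mathrm{bin}(\alpha)$ for some word $\alpha$. The target is $x_{i+1}$, where $i$ is the last position before $L$ that holds $\alpha$.

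**Theorem 4.5.** *Let $M\ge4$ and $L\ge M+b$. There is a distribution on which $90\%$ success requires $B\ge\frac14\lfloor M/2\rfloor\log\lceil M/2\rceil$ for a pure SSM and $\sum_iW_i>L-b\ge L/2$ for a pure Transformer.*

**Theorem 4.6.** *A Mamba layer with fewer than $4|\mathcal V|$ states, followed by attention layers with windows $2$ and $5M+b$, never errs on the distribution of Theorem 4.5. For any fixed bits and bit positions, it errs with probability below $1\%$ when the words are independent and uniform. The embedding dimension is $4b+3$.*

## 5 Conclusion

The SSM lower bound behind the hybrid separation follows from AM–GM and the fact that disjoint events have total probability at most one. The proof uses only that the answer is determined by the query and the state reached after the context. It therefore also covers recurrent models with residual connections or position-dependent updates. Like the original, it requires finite state sets and a query that follows the context.

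# Supplementary Material

Appendix A discusses earlier work. Appendices B and C prove the results of Sections 3 and 4. Appendix D clarifies two statements in [1] and is not used in those proofs.

## A Related Works

**Indexing and Random Access Codes.** For $F(u,i)=u_i$ on bits, Theorem 3.3 is the classical one-way lower bound for indexing [2], with the constant $1-h(\varepsilon)$ known from random access codes [4]. The appendix of [5] gives a compact entropy proof with the same main steps as [1]. Attaching a list of answers to each message is standard, and we take it from the counting proof in [3]. Kondo et al. [6] obtain finite-length binary bounds by counting Hamming spheres around these lists. Guessing a message at random is folklore.

**Rate-Distortion Theory.** When $G$ is a bijection, (1) is Shannon's converse for a uniform source under Hamming distortion [7]. Our noise is the usual test channel for that source. The same exponential weights appear in Csiszár's dual formula and the tilted-information converses (see [8]), and in the standard estimate for Hamming balls [9]. These are the closest antecedents of our argument. Averaging the weights directly over contexts removes the need for an information measure or a cutoff radius.

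**Expressive Power of Sequence Models.** Jelassi et al. [10] count states to bound copying by SSMs, and [11, 12] obtain recall lower bounds by reduction from indexing. Merrill et al. [13] separate hybrids from pure models through state tracking. A sequel to [1] studies layer order and includes a zero-error bound under a condition like Assumption 3.2 [14, Theorem 2]. The mixture distributions and Mamba layers in Appendix C are adapted from [1]. The two attention layers for recall form an induction head [15].

## B Omitted Proofs in Section 3

### B.1 Proof of Theorem 3.3

Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_k$, so that $B=\log|\mathcal S|$. Put $\delta=\varepsilon/(K-1)$, and note that $\delta\le1-\varepsilon$. Read any output outside $\mathcal Y$ as a fixed element of $\mathcal Y$, which cannot increase the error.

Draw a random list $Z\in\mathcal Y^q$ in two steps.

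1. Choose $s\in\mathcal S$ uniformly. For each $v\in Q$, put the layers in the states $s$, feed them $v$, and record the answer.
2. Independently for each answer, keep it with probability $1-\varepsilon$, and change it to each of the other $K-1$ symbols with probability $\delta$.

Let $e(u)$ be the number of queries that the model gets wrong on context $u$. Its mean $\bar e$ over $U$ is at most $\varepsilon q$. We have $Z=G(u)$ whenever step 1 picks the states reached after reading $u$, and step 2 corrects the wrong answers and keeps the right ones. Hence
$$\Pr[Z=G(u)]\ \ge\ \frac{\delta^{e(u)}(1-\varepsilon)^{q-e(u)}}{|\mathcal S|}.$$
Since $G$ is injective, these probabilities sum to at most $1$. Averaging over $u$ gives
$$\frac{|\mathcal S|}{|U|}\ \ge\ \frac1{|U|}\sum_{u\in U}\delta^{e(u)}(1-\varepsilon)^{q-e(u)}\ \ge\ \delta^{\bar e}(1-\varepsilon)^{q-\bar e}\ \ge\ \delta^{\varepsilon q}(1-\varepsilon)^{(1-\varepsilon)q}.$$
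The second inequality is AM–GM, and the third uses $\bar e\le\varepsilon q$ and $\delta\le1-\varepsilon$. Taking logarithms gives (1). ∎

### B.2 Proof of Corollary 3.5

Here $|U|=K^q$ and $h(1/5)<3/4$, so (1) gives $B/q\ge\log K-\frac34-\frac15\log(K-1)$. For $K=2$ the right side is $\frac14$. For $K\ge3$ we have $\frac34\le\frac12\log K$, so it is at least $\frac3{10}\log K$. ∎

### B.3 Proof of Theorem 3.7

Layer $i$ looks back at most $W_i-1$ positions, so the answer depends only on the last $\sum_iW_i$ tokens. If this sum is at most $R$, the two inputs receive the same answer, and it is wrong for at least one of them. ∎

## C Omitted Proofs in Section 4

### C.1 Proofs of Theorems 4.2 and 4.5

For each task we mix, with equal weights, a uniform distribution on $U\times Q$ and a uniform distribution on two inputs. A model with $90\%$ success has error at most $1/5$ on each part. We apply Corollary 3.5 to the first part and Theorem 3.7 to the second.

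**Selective Copying.** Let $\mathcal Y$ be the set of words, and fix distinct words $a,a'$. Take
$$U=\{a^{L-N}y_N\cdots y_3y_2:\ y_\ell\in\mathcal Y\},\qquad Q=\{\#2,\dots,\#N\}.$$
The query $\#\ell$ has target $y_\ell$. So $G$ is a bijection onto $\mathcal Y^{N-1}$, and $B\ge\frac14(N-1)\log M$.

The two inputs are $\#1\,a^{L-2}a'$ and $\#2\,a^{L-2}a'$. They share their last $L-1$ tokens and have targets $a'$ and $a$. Hence $\sum_iW_i\ge L$. ∎

**Associative Recall with Decoding.** Choose $q=\lfloor M/2\rfloor$ distinct words $\alpha_1,\dots,\alpha_q$. Let $\mathcal Y$ consist of the other words, and fix $a\in\mathcal Y$. Take
$$U=\{a^{L-b-2q}\alpha_1y_1\cdots\alpha_qy_q:\ y_i\in\mathcal Y\},\qquad Q=\{\mathrm{bin}(\alpha_1),\dots,\mathrm{bin}(\alpha_q)\}.$$
The query $\mathrm{bin}(\alpha_i)$ has target $y_i$. So $G$ is a bijection onto $\mathcal Y^q$, and $B\ge\frac14q\log\lceil M/2\rceil$.

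The two inputs are $\mathrm{bin}(\alpha_1)\,u$ and $\mathrm{bin}(\alpha_2)\,u$, for a fixed $u\in U$ with $y_1\ne y_2$. They share their last $L-b$ tokens and have different targets. Hence $\sum_iW_i>L-b$, and $L-b\ge L/2$ because $b\le M\le L-b$. ∎

### C.2 Proofs of Theorems 4.3 and 4.6

Both constructions end with the same lookup.

**Claim C.1.** *Suppose a head with window $w$ has values $\psi(x_j)$ and scores $c_j\ln w$, where the $c_j$ are integers with a unique maximum at $j^*$. Then the signs of its output are $\psi(x_{j^*})$.*

*Proof.* There are at most $w-1$ other positions, and each has at most $1/w$ times the weight of $j^*$. So $j^*$ has more than half of the total weight and determines every sign. ∎

**Selective Copying.** Embed position $t$ as four blocks $(\psi(x_t),\pi_t,\mathbf 0,\mathbf 0)$ of length $b$. Here $\pi_t=\psi(\#(L+1-t))$ for $t>L-N$, and $\pi_t=\mathbf 0$ otherwise.

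In the Mamba layer, let $\mathbf W_A=I$, let $\mathbf W_B$ read the first block, and let $\mathbf W_C$ write the third. Set $\Delta=1$ on numbers and $\Delta=0$ on words. A number overwrites the state with its code, and a word leaves the state unchanged. So there are at most $N+1$ states, and $H_L=\psi(\#\ell)$ for the last number $\#\ell$.

The attention head has window $N$ and $c_j=\langle H_L,\pi_j\rangle$. Within the window, $c_j=b$ at $j=L+1-\ell$ and $c_j\le b-2$ elsewhere. By Claim C.1 the answer is $x_{L+1-\ell}$. ∎

**Associative Recall with Decoding.** Embed position $t$ as $(\psi(x_t),\sigma_t,t,1)$, followed by one zero block of length $b$ for each of the three layers to write in. Here $\sigma_t=2x_t-1$ on bits and $\sigma_t=0$ on words.

Let $T(z_1,\dots,z_b)=(z_2,\dots,z_b,0)$. In the Mamba layer, let $\mathbf W_A=I-T$, and let $\mathbf W_B$ return $(0,\dots,0,\sigma_t)$. Set $\Delta=1$ on bits and $\Delta=0$ on words. Each bit is shifted into the state and each word is ignored, so $H_L=\psi(\alpha)$. Every state consists of zeros followed by signs, so there are fewer than $2^{b+1}<4|\mathcal V|$ states.

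The first attention layer has window $2$, zero scores and values $\psi(x_j)$. If $\mu_j$ is its output, then $\kappa_j=2\mu_j-\psi(x_j)$ equals $\psi(x_{j-1})$ for $j\ge2$, and $\kappa_1=\psi(x_1)$.

The second attention layer has window $w=5M+b$. Its query at position $L$ is $(\ln w)(LH_L,1)$ and its keys are $(\kappa_j,j)$, both linear in its input. Thus
$$c_j=L\langle\psi(\alpha),\kappa_j\rangle+j .$$
This equals $Lb+j$ if $\kappa_j=\psi(\alpha)$, and is less than $Lb$ otherwise. Let $i$ be as in Definition 4.4. If $i\ge L-w$, then $i+1$ lies in the window and is the unique maximizer, so Claim C.1 gives the answer $x_{i+1}$.

The condition $i\ge L-w$ holds on every recall input of Appendix C.1, and it is automatic if $L\le w$. If $L>w$, the positions $L-w,\dots,L-1$ contain at least $5M$ words. Independent uniform words all miss $\alpha$ with probability at most $(1-1/M)^{5M}\le e^{-5}<0.01$. ∎

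## D On Two Statements in [1]

**Linear Growth for Every Constant $C$.** Suppose Assumption 3.2 holds and $q\log K\le C\log|U|$. Then on some distribution, error at most $1/8$ requires $B=\Omega_C(\log|U|)$.

This follows by standard amplification. Choose $\varepsilon\in(0,1/2]$ with $C(h(\varepsilon)+\varepsilon)\le1/2$. Choose an odd $r$ such that a majority vote over $r$ independent trials reduces error $1/8$ to at most $\varepsilon$. Both depend only on $C$.

Suppose every distribution admitted a model with error at most $1/8$ and memory below $\log|U|/(2r)$. There are finitely many functions $U\times Q\to\mathcal Y$, so von Neumann's minimax theorem gives a random such model with error at most $1/8$ on every input. Run $r$ independent copies as one layer on the product of their state sets, take the majority, and fix the best coins for the uniform distribution. This model has error at most $\varepsilon$ and memory below $\frac12\log|U|$, contradicting (2).

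Injectivity alone does not give linear growth, as the classical fingerprinting protocol shows [16]. Let $U=Q=\{0,1\}^m$ and $F(u,v)=\mathbf 1[u=v]$, so that $G$ is injective. Viewed as an integer, a nonzero $u-v$ has fewer than $m$ prime divisors. Comparing $u$ and $v$ modulo a random prime $p$ among the first $8m$ therefore errs with probability below $1/8$. For each distribution, some fixed $p$ does as well. A layer that stores the position and both residues has memory $O(\log m)$.

**The Constant for Selective Copying.** Let $N\ge10$ and fix any input distribution. Some residue class modulo $N$ contains the target position with probability at most $1/10$. Consider a layer that stores the position modulo $N$, the last number, and the latest token in each of the other $N-1$ classes. It has $90\%$ success and at most $N^2(M+N)^{N-1}$ states. For large $M$ this is less than $M^N$. So the bound $N\log M$ in [1, Theorem 4.2] must be read up to a constant factor, which is the form proved in Theorem 4.2.
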